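\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\dist}{\mathrm{dist}}

\title{Local Neighborhood Radii and Sharp Generalization Bounds\\ for Trained Auto-Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Motani related the generalization gap of a Lipschitz auto-encoder to the mean local dimension of a hidden layer, which they call ID-Entropy. Their bound is asymptotic and cannot be evaluated from data. Finite-sample bounds in terms of the dimension of a representation require the encoder to be independent of the sample. In this work, we prove a finite-sample bound that holds for every data distribution and simultaneously for all auto-encoders with Lipschitz error, including those trained on the sample. Its complexity term is an explicit average of nearest-neighbor distances between the training codes. Both leading constants are optimal up to a factor arbitrarily close to one. If the codes lie in the unit ball of $\R^d$, $d\ge3$, the test error from $m$ samples is at most a multiple of the training error plus $O(m^{-2/d})$. This rate is optimal, has no logarithmic factor, and does not involve the input dimension. We extend the bound to classifiers, and we identify the exact sense in which ID-Entropy measures generalization.
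\end{abstract}

\section{Introduction and Motivation}

We ask what the hidden layer of a trained network, seen only on the training set, can guarantee about the error on new data. For an auto-encoder with hidden layer $T$, the main theorem of Ghosh and Motani \cite{GM} asserts that, as the sample size $m$ tends to infinity,
\begin{equation}\label{eq:GM}
\err\le\herr+C\,d_{\max}^2\,\frac{\hbar(T)}{\hbar(T)+2}.
\end{equation}
Here $\err$ and $\herr$ are the test and training mean-squared errors, and the ID-Entropy $\hbar(T)$ is the mean local dimension of $T$. The length $d_{\max}$ is said there to tend to zero, and we read it as the covering radius of the sample in the input space. The statement assumes a Lipschitz ground-truth decoder. The whole rate of \eqref{eq:GM} is carried by $d_{\max}$, which is unobservable and does not depend on the hidden layer. The hidden layer contributes only a factor between $0$ and $1$.

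\medskip\noindent\textbf{The Difficulty with Trained Encoders:}
Optimal transport moves the dimension of the hidden layer into the exponent. Yu et al.\ \cite{Yu} obtain a gap of order $m^{-1/(d+\epsilon)}$ for a representation of dimension $d$; see also \cite{Chuang}. These arguments need the codes to be i.i.d., which fails once the encoder has been fitted to the sample. For this reason \cite{Yu} works with a fixed model and held-out data. The transport bound of Lee and Raginsky \cite{LR} is uniform over trained decoders, but its exponent is the dimension of the input distribution.

\medskip\noindent\textbf{Towards a Bound from the Training Codes:}
Suppose that a Lipschitz decoder rebuilds the sample from codes that have close neighbors. Then the sample itself is compressible, however the codes were found. We show that this alone forces every nonnegative Lipschitz loss to generalize, and we determine the best constants. For Euclidean data the result is
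\[
\sqrt{\err}\le(1+\eta)\Big[(1+\sqrt2K)\sqrt{\herr}+\sqrt2\,R+\sqrt{\log(e/\delta)/m}\Big]
\]
with probability $1-\delta$. Here $K$ is the Lipschitz constant of the reconstruction error. The term $R$ is a root-mean-square distance from a training code to roughly its $k$th neighbor, scaled by the Lipschitz constants, and $k$ depends only on $\eta$.

\section{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A Bound for Trained Auto-Encoders:} Theorem \ref{thm:ae} holds for every sample size and distribution, in any separable Banach space. It needs no manifold assumption, ground-truth decoder or held-out data.
\item \textbf{Latent Dimension in the Exponent:} Corollary \ref{cor:dim} gives the rate $m^{-2/d}$, where $d$ refers only to the training codes. The constant is independent of $d$ and of the input dimension.
\item \textbf{General Losses and Classifiers:} Theorem \ref{thm:lip} covers all bounded nonnegative Lipschitz losses. Corollary \ref{cor:class} is a margin bound for trained features.
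\item \textbf{Optimality:} Theorem \ref{thm:opt} shows that neither leading constant nor the rate can be improved. It also gives a lower bound for each individual distribution.
\item \textbf{Connection to ID-Entropy:} Proposition \ref{prop:id} expresses ID-Entropy exactly as an integral of worst-case generalization gaps.
\end{enumerate}

\section{The Neighborhood Radius}

\subsection{Assumptions and Definitions}

Let $\X$ be a Borel subset of a separable Banach space $\B$, and let $S=(X_1,\dots,X_m)$ be drawn i.i.d.\ from a Borel probability measure $P$ on $\X$. The letter $X$ denotes an independent draw, and $[m]=\{1,\dots,m\}$. We put
\[
\gamma=\sqrt2\ \text{ if $\B$ is a Hilbert space},\qquad \gamma=2\ \text{ otherwise}.
\]

\begin{definition}(\textbf{$(K,L)$-Auto-Encoder})
Let $(\mathcal T,\tau)$ be a metric space, and let $f:\X\to\mathcal T$ and $g:\mathcal T\to\B$. The \emph{training codes} are $T_i=f(X_i)$. We call $(f,g)$ a $(K,L)$-auto-encoder if the following hold.
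\textbf{(A1)} The error $\ell(x)=\|g(f(x))-x\|$ is at most $1$ and is $K$-Lipschitz on $\X$.
\textbf{(A2)} $\|g(T_i)-g(T_j)\|\le L\,\tau(T_i,T_j)$ for all $i,j\in[m]$.
Its test and training errors are
\[
\err=\int\ell^2\,dP,\qquad \herr=\frac1m\sum_{i=1}^m\ell(X_i)^2 .
\]
\end{definition}

All of $\mathcal T,f,g$ may depend on $S$. For a bounded error, $\ell\le1$ is a choice of units. If $g\circ f$ is Lipschitz, one can take $K=1+\mathrm{Lip}(g\circ f)$. If $f$ selects a code with the best reconstruction, one can take $K=1$, even when $f$ is discontinuous.

\begin{definition}(\textbf{Neighborhood Radius})
For points $T=(T_1,\dots,T_m)$ of a metric space, let $N_i(r)=|\{j:\tau(T_i,T_j)\le r\}|$. For $k\ge1$ and $\lambda>0$, define
\[
R_k(T;\lambda)=\Big(\frac1m\sum_{i=1}^m\int_0^1e^{-N_i(r/\lambda)/k}\,2r\,dr\Big)^{1/2}.
\]
\end{definition}

Its population counterpart is the truncated nearest-neighbor error
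\[
a_n(\lambda)=\E\min\Big\{1,\ \lambda\min_{j\le n}\|X-X_j\|\Big\}^2 .
\]
A minimum over the empty set is $+\infty$ throughout.

\subsection{Properties of the Neighborhood Radius}

We list five properties. The Appendix proves them, along with the results of the next section.

\begin{enumerate}[label={\bf P\arabic*},leftmargin=*]
\item (Computation) Let $0=r_{i,0}\le\dots\le r_{i,m-1}$ be the sorted distances from $T_i$ to $T_1,\dots,T_m$, and let $r_{i,j}=\infty$ for $j\ge m$. Let $Z\subseteq[m]$ contain each index independently with probability $1-e^{-1/k}$. Then
\[
R_k(T;\lambda)^2=\frac{1-e^{-1/k}}m\sum_{i}\sum_{j\ge0}e^{-j/k}\min\{1,\lambda r_{i,j}\}^2
=\E_Z\,\frac1m\sum_i\min\Big\{1,\lambda\min_{j\in Z}\tau(T_i,T_j)\Big\}^2 .
\]
\item (Processing) If $\|Y_i-Y_j\|\le L\tau(T_i,T_j)$ for all $i,j$, then $R_k(Y;\lambda)\le R_k(T;\lambda L)$.
\item (Local dimensions) Let $d_i>0$ satisfy $N_i(r)\ge m(r/D)^{d_i}$ for $0<r\le D$. Then
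\[
R_k(T;\lambda)^2\le\frac{(\lambda D)^2}m\sum_i\Gamma\Big(1+\frac2{d_i}\Big)\Big(\frac km\Big)^{2/d_i}+e^{-m/k}.
\]
\item (Covering dimension) Let $d>2$. Suppose that for $0<r\le D$ the codes can be covered by at most $(D/r)^d$ sets of diameter at most $r$. Then
\[
R_k(T;\lambda)^2\le\frac d{d-2}(\lambda D)^2\Big(\frac km\Big)^{2/d}+e^{-m/k}.
\]
\item (Expectation) With $n=\lceil m/(8k)\rceil$, we have $\E R_k(S;\lambda)^2\le a_n(\lambda)+e^{-m/(8k)}$.
\end{enumerate}

\begin{remark}
Like ID-Entropy, the radius averages a local quantity over the data. By P3, a code of local dimension $d_i$ is charged about $(k/m)^{2/d_i}$, whereas ID-Entropy charges it $d_i$.
\end{remark}

\section{Perspectives on the Neighborhood Radius}

\subsection{Neighborhood Radius: Relevance to Generalization}

For $\eta\in(0,1]$ and $\delta\in(0,1)$, write
\[
k_\eta=300\,(10/\eta)^5\log(10/\eta),\qquad c_m=\sqrt{\log(e/\delta)/m}.
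\]

\begin{theorem}\label{thm:ae}
\textbf{(Auto-Encoders)} Fix $P$, $m$, $K>0$, $\eta$ and $\delta$, and let $k\ge k_\eta$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $L>0$ and all $(K,L)$-auto-encoders:
\begin{align}
\sqrt{\err}&\le(1+\eta)\Big[(1+\gamma K)\sqrt{\herr}+\gamma R_k(T;KL)+c_m\Big],\label{eq:ae1}\\
\sqrt{\err}&\le(6+8K)\sqrt{\herr}+38\,R_{16}(T;KL)+\sqrt2\,c_m.\label{eq:ae2}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:dim}
\textbf{(Latent Dimension)} There is an absolute constant $C$ with the following property. Fix $P,m,K,\delta$. With probability at least $1-\delta$, for all $L>0$ and $d\ge3$, every $(K,L)$-auto-encoder whose training codes lie in the unit ball of a $d$-dimensional normed space satisfies
\[
\err\le C\Big[(1+K)^2\,\herr+K^2L^2m^{-2/d}+\frac{\log(e/\delta)}m\Big].
\]
\end{corollary}

\begin{remark}
Inequality \eqref{eq:ae1} has the sharp leading constants, and \eqref{eq:ae2} trades them for a small neighborhood size. Since both are uniform, one may pick the best layer, or the best metric on a layer, after training and at no cost. For wide layers, P3 and P4 replace the width by an intrinsic dimension of the codes.
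\end{remark}

Theorem \ref{thm:ae} is a case of the next result, in which the loss need not be related to the reconstruction. Write $\|\varphi\|_P^2=\int\varphi^2dP$ and $\|\varphi\|_S^2=m^{-1}\sum_i\varphi(X_i)^2$.

\begin{theorem}\label{thm:lip}
\textbf{(Lipschitz Losses)} Fix $P,m,K,\eta,\delta$ and $k\ge k_\eta$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $K$-Lipschitz $\varphi:\X\to[0,1]$ and all $Y\in\B^m$:
\begin{align}
\|\varphi\|_P&\le(1+\eta)\big[\|\varphi\|_S+\gamma KH+\gamma R_k(Y;K)+c_m\big],\label{eq:lip1}\\
\|\varphi\|_P&\le6\|\varphi\|_S+8KH+38\,R_{16}(Y;K)+\sqrt2\,c_m.\label{eq:lip2}
\end{align}
Here $H^2=m^{-1}\sum_i\|X_i-Y_i\|^2$.
\end{theorem}

Now let the data be i.i.d.\ pairs $(X_i,y_i)$ with finitely many labels. A classifier is described by a margin function $M(x,y)$, and it errs only where $M\le0$. Let $\err_{01}$ be its error probability, and let $\herr_{\rm mar}$ be the fraction of training pairs with $M<1$. Define $R^{\rm cl}_k$ like $R_k$, but let $N_i$ count only indices $j$ with $y_j=y_i$.

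\begin{corollary}\label{cor:class}
\textbf{(Classifiers)} Fix $K,\eta,\delta$ and $k\ge k_\eta$. With probability at least $1-\delta$, for every $M$ that is $K$-Lipschitz in $x$, and every pair $(f,g)$ satisfying (A2) for some $L$,
\[
\sqrt{\err_{01}}\le(1+\eta)\Big[\sqrt{\herr_{\rm mar}}+\gamma K\sqrt{\herr}+\gamma R^{\rm cl}_k(T;KL)+c_m\Big].
\]
\end{corollary}

\begin{remark}
If the feature map is fixed independently of the sample, apply the corollary to the features themselves with the identity auto-encoder. The reconstruction term then vanishes, and $K$ is the Lipschitz constant of the classification head.

For trained features that term cannot be dropped. Let $P$ be uniform on $m^2$ orthonormal vectors with labels $y(x)\in\{\pm1\}$. Set $f(x)=y(x)$ on the sample and $f(x)=-y(x)$ elsewhere, and let $M(x,y)=yf(x)$. Then $K=\sqrt2$, $\herr_{\rm mar}=0$ and $(R_k^{\rm cl})^2\le k/m$, yet $\err_{01}\ge1-1/m$.
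\end{remark}

\subsection{Neighborhood Radius: Optimality}

\begin{theorem}\label{thm:opt}
\textbf{(Lower Bounds)} Let $K>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $P$ (with $\B\ne\{0\}$) there is a sample-dependent $(K,1)$-auto-encoder with $T=S$, $\herr=0$ and $\E\,\err=a_m(K)$.
\item Let $KL\le m^{1/d}$, and let $P$ be uniform on the ball of radius $L$ in $\R^d$. For every sample there is a $(K,L)$-auto-encoder with training codes in the unit ball of $\R^d$, $\herr=0$, and
\[
\err\ge\frac d{d+2}K^2L^2m^{-2/d}.
\]
\item Let $\B$ be $\ell_2$ or $\ell_1$, and let $1\le k=k(m)=o(m)$. Let $\alpha,\rho\ge0$ satisfy $0<(1+\gamma K)\alpha+\gamma K\rho\le1$. There are finitely supported distributions, one for each $m$, and $(K,1)$-auto-encoders on their supports, such that in probability
\[
\sqrt{\herr}\to\alpha,\qquad R_k(T;K)\le K\rho+o(1),\qquad\sqrt{\err}\to(1+\gamma K)\alpha+\gamma K\rho .
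\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\rho=0$ and then $\alpha=0$ in (c). Any distribution-free bound $\sqrt{\err}\le C_1\sqrt{\herr}+C_2R_k(T;KL)+o(1)$ must have $C_1\ge1+\gamma K$ and $C_2\ge\gamma$, even if $k$ grows almost as fast as $m$. Inequality \eqref{eq:ae1} attains both values at once, up to the factor $1+\eta$.

Part (b) matches Corollary \ref{cor:dim} in $m$, $K$, $L$ and $d$. Part (a) concerns each distribution separately. The auto-encoder there has expected error $a_m(K)$, while by P5 its squared radius has expectation at most $a_{\lceil m/(8k)\rceil}(K)+e^{-m/(8k)}$. So, apart from $O(1/m)$ terms, the bound loses only a constant factor in the error and a constant factor in the sample size.
\end{remark}

\begin{remark}
Some slack on the training error is needed in any bound with a fast rate, including \eqref{eq:GM}. Let $P$ be uniform on $[0,1]$, let $f$ be the identity and let $g=0$. By the central limit theorem, $\err-\herr>m^{-1/2}$ with probability bounded away from zero for large $m$. The squared covering radius is only $O((\log m/m)^2)$ with high probability. So \eqref{eq:GM}, read as a bound on the rate, fails here. When $\herr=0$ and $P$ is uniform on a $d$-dimensional ball with $d\ge3$, $d_{\max}^2$ has order $(\log m/m)^{2/d}$ \cite{RS}. Corollary \ref{cor:dim} removes this logarithm.
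\end{remark}

\subsection{Neighborhood Radius: Connections to ID-Entropy}

Suppose that the local dimension $d(x)=\lim_{r\to0}\log P(B(x,r))/\log r$ exists for $P$-almost every $x$, where $B(x,r)$ is the closed ball. For a finite mixture of positive continuous densities on disjoint compact smooth manifolds, $\E\,d(X)$ is the ID-Entropy of \cite{GM}.

This mean does not determine the rate of the mean-squared error. Give weight $w$ to the uniform distribution on the unit ball of $\R^d$, and weight $1-w$ to a disjoint segment. The ID-Entropy is $1+w(d-1)$, which can be arbitrarily close to $1$. The volume argument of Theorem \ref{thm:opt}(b) still gives $a_m(1)\ge w\frac d{d+2}m^{-2/d}$. The following result describes what the mean does determine.

\begin{prop}\label{prop:id}
For $s>0$, let $\Delta_m(s)=\E\sup_\varphi(\|\varphi\|_P^2-\|\varphi\|_S^2)$, where $\varphi:\X\to[0,1]$ ranges over the $m^{1/s}$-Lipschitz functions. If $\Pr(d(X)=s)=0$, then $\Delta_m(s)\to\Pr(d(X)>s)$. Consequently
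\[
\E\,d(X)=\int_0^\infty\lim_{m\to\infty}\Delta_m(s)\,ds .
\]
\end{prop}

\begin{remark}
A loss of slope $m^{1/s}$ can overfit precisely the part of the distribution whose local dimension exceeds $s$. ID-Entropy is the area under this overfitting curve.
\end{remark}

\section{Related Work}

The question studied here, and the use of local dimensions of a hidden layer to address it, come from \cite{GM}. The closest later result is that of Yu et al.\ \cite{Yu}, which builds on the Wasserstein rates of Weed and Bach \cite{WB}. It concerns a fixed predictor and large $m$, and it involves a population dimension and a distribution-dependent constant. The margin bounds of Chuang et al.\ \cite{Chuang} are likewise derived for a fixed encoder. G\"oring et al.\ \cite{Goring} certify a representation through a nearest-neighbor rule evaluated on held-out points. Theorem \ref{thm:ae} instead uses the codes of the points on which the network was trained.

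For auto-encoders, Lee and Raginsky \cite{LR} prove an additive gap of order $m^{-1/D}$ for optimal encoders, where $D$ is the ambient or Wasserstein dimension of the data. Their other bounds, and those of Epstein and Meir \cite{EM}, depend on the complexity of the network class. Liu et al.\ \cite{Liu} obtain the rate $m^{-2/(d+2)}\log^4m$ for a different task, the denoising of data on a $d$-dimensional manifold by a prescribed architecture.

The closest purely empirical bound that we know is due to Maurer \cite{Maurer}. He controls all Lipschitz functions through a net of the sample, and obtains an additive gap of order $m^{-1/(d+2)}$ up to logarithms. He also treats losses that vanish on the sample through the metric missing mass. The construction in Theorem \ref{thm:opt}(c) is a variant of his example of a sphere with a small mass at its center. Partition-based bounds appear in \cite{XM,Kaw}, and Boedihardjo \cite{Bo} characterizes the expected $W_1$ error of an empirical measure up to polylogarithmic factors.

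When $P$ itself has covering dimension $d>4$, the rate $m^{-2/d}$ for nearly interpolating losses already follows from $W_2$ estimates \cite{WB}. That route cannot beat $m^{-1/2}$ when $P$ consists of two separated clusters, because a mass of that order must cross between them. Allowing the factor $1+\eta$ removes this obstruction, in the spirit of optimistic rates \cite{SST}. To our knowledge, a uniform bound in terms of the trained codes with the optimal rate, and the sharp constants in \eqref{eq:ae1}, are new.

Our proofs borrow several ideas. Random landmarks are standard in quantization \cite{GL}. The greedy step in Lemma \ref{lem:heavy} is the density net of Chan, Dinitz and Gupta \cite{CDG}. The factor $\gamma^2=2$ arises as in the perception--distortion tradeoff \cite{BM}. Averaging over subsamples goes back to Hoeffding \cite{Hoef}, and the convexity argument for the tail of such an average appears in \cite{Pan}.

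\section{Reflections}

For a trained auto-encoder, the local geometry of the training codes is enough to bound the test error. The decoder makes this possible, since it transfers the compressibility of the codes to the data. For a trained classifier without a decoder, a low-dimensional hidden layer on the training set guarantees nothing.

The results have three limitations. First, we have not optimized $k_\eta$, and its value is far too large for numerical use. Second, the bounds multiply the training error. Theorem \ref{thm:opt}(c) shows that this is unavoidable in general, but the additive bounds of \cite{Yu,LR,Maurer} can be smaller when they apply and the training error is large. Third, $K$ is a global Lipschitz constant, which may be large for deep networks. It would be useful to replace it by a local one.

\appendix
\section*{\LARGE Appendix}

Appendix A treats the properties of the radius, Appendix B the upper bounds, and Appendix C the lower bounds and Proposition \ref{prop:id}. We write $\mu$ for the uniform probability measure on $[m]$, and $t=m/k$. We use the Chernoff bound in the following form.

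\begin{lemma}\label{lem:tail}
Let $\Sigma$ be a sum of independent $[0,1]$-valued variables, with mean $M$. Then $\Pr(\sqrt M-\sqrt\Sigma>y)\le e^{-y^2}$ for all $y\ge0$.
\end{lemma}
\begin{proof}
We may assume $y<\sqrt M$. Put $s=(\sqrt M-y)^2$. The Chernoff bound gives $\Pr(\Sigma\le s)\le\exp(-M+s-s\log(s/M))$. Since $\log(s/M)\ge2(1-\sqrt{M/s})$, the exponent is at most $-(\sqrt M-\sqrt s)^2=-y^2$.
\end{proof}

\section{Proofs of the Properties}

\begin{proof}[Proof of P1]
We have $\lambda r_{i,j}>r$ exactly when $j\ge N_i(r/\lambda)$. These indices $j$ have total weight $e^{-N_i(r/\lambda)/k}$ in the first formula. The same number is the probability that $Z$ misses all codes within $r/\lambda$ of $T_i$. Both formulas now follow from $\min\{1,u\}^2=\int_0^1\one\{u>r\}\,2r\,dr$.
\end{proof}

\begin{proof}[Proof of P2]
If $\tau(T_i,T_j)\le r/(\lambda L)$, then $\|Y_i-Y_j\|\le r/\lambda$. So the counts for $Y$ are at least those for $T$.
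\end{proof}

\begin{proof}[Proof of P3]
For $r\ge\lambda D$ the integrand $e^{-N_i(r/\lambda)/k}$ equals $e^{-t}$. The remaining range contributes at most
\[
\int_0^\infty e^{-t(r/(\lambda D))^{d_i}}\,2r\,dr=(\lambda D)^2\,\Gamma(1+2/d_i)\,t^{-2/d_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of P4]
For $r\le\lambda D$, split $[m]$ into at most $(\lambda D/r)^d$ sets $A$ whose codes have diameter at most $r/\lambda$. Put $r_0=\lambda Dt^{-1/d}$. Since $xe^{-tx}\le1/t$,
\[
\frac1m\sum_ie^{-N_i(r/\lambda)/k}\le\sum_A\mu(A)e^{-t\mu(A)}\le\min\{1,(r_0/r)^d\}.
\]
The right side integrates against $2r\,dr$ over $(0,\infty)$ to $r_0^2\,d/(d-2)$. For $r\ge\lambda D$ the left side equals $e^{-t}$.
\end{proof}

\begin{proof}[Proof of P5]
Take $Z$ as in P1, independent of $S$. Given $Z$, the $i$th term has expectation $a_{|Z|}(\lambda)$ if $i\notin Z$, and is zero otherwise. Since $a_n$ is nonincreasing in $n$ and at most $1$, we get $\E R_k^2\le a_n(\lambda)+\Pr(|Z|<n)$. The mean $M$ of $|Z|$ is at least $m/(2k)$, so $|Z|<n$ implies $|Z|<M/4$. By Lemma \ref{lem:tail} this has probability at most $e^{-M/4}\le e^{-m/(8k)}$.
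\end{proof}

\section{Proofs of Theorems \ref{thm:ae} and \ref{thm:lip} and their Corollaries}

We first prove Theorem \ref{thm:lip}. Multiplying the norm of $\B$ by $K$, we may assume $K=1$. Let $\Phi$ be the set of $1$-Lipschitz functions $\X\to[0,1]$.

The proof has two parts. We reduce the comparison of $P$ with the sample to a comparison of the sample with a random subsample. The second comparison is a finite problem, in which we may use any $Y$, however it depends on $S$.

\subsection{Reduction to a Subsample}

Let $I\subseteq[m]$ contain each index independently with probability $\theta\in(0,1)$, independently of $S$. Put $\mu_I=(\theta m)^{-1}\sum_{i\in I}\delta_i$. For a function $u$ on $[m]$, let $\|u\|_S$ and $\|u\|_I$ be its norms in $L^2(\mu)$ and $L^2(\mu_I)$. Then $\E_I\|u\|_I^2=\|u\|_S^2$. We regard $\varphi\in\Phi$ as a function on $[m]$ through $\varphi_i=\varphi(X_i)$.

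\begin{lemma}\label{lem:sub}
Fix $a>0$, and let $\Psi(I)=\sup_{\varphi\in\Phi}(\|\varphi\|_S-a\|\varphi\|_I)\ge0$. With probability at least $1-\delta$ over $S$, all $\varphi\in\Phi$ satisfy
\begin{equation}\label{eq:sub}
\sqrt{1-\theta}\,\|\varphi\|_P\le a\|\varphi\|_S+(\E_I\Psi(I)^2)^{1/2}+c_m .
\end{equation}
\end{lemma}
\begin{proof}
First fix a finite list $\Phi_0\subset\Phi$. For each fixed $I$, put $w_I=\sqrt{1-|I|/m}$. Let $\varphi^I$ be the first maximizer of $w_I\|\varphi\|_P-a\|\varphi\|_I$ in $\Phi_0$, and let
\[
\xi_I=\big(w_I\|\varphi^I\|_P-\|\varphi^I\|_S\big)_+ .
\]
The function $\varphi^I$ depends only on $(X_i)_{i\in I}$. Given these points, $\sum_{i\notin I}\varphi^I(X_i)^2$ is a sum of independent $[0,1]$-valued variables with mean $mw_I^2\|\varphi^I\|_P^2$. This sum is at most $m\|\varphi^I\|_S^2$. Lemma \ref{lem:tail} therefore gives $\Pr_S(m\xi_I^2>x)\le e^{-x}$ for $x\ge0$.

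Take $x=\log(1/\delta)$. By Jensen's inequality,
\[
\E_S\,(m\E_I\xi_I^2-x)_+\le\E_I\E_S\,(m\xi_I^2-x)_+\le e^{-x}=\delta .
\]
By Markov's inequality, $m\E_I\xi_I^2\le x+1=mc_m^2$ with probability at least $1-\delta$.

For every $\varphi\in\Phi_0$ and every $I$, the choice of $\varphi^I$ gives
\[
w_I\|\varphi\|_P\le a\|\varphi\|_I+\big(w_I\|\varphi^I\|_P-a\|\varphi^I\|_I\big)\le a\|\varphi\|_I+\Psi(I)+\xi_I .
\]
Take $L^2$ norms in $I$ and use $\E w_I^2=1-\theta$. This shows that, with probability at least $1-\delta$, \eqref{eq:sub} holds on all of $\Phi_0$.

Finally, consider the countable family of functions $x\mapsto\min\{1,\min_{j\le n}(b_j+\|x-z_j\|)\}$, where the $b_j\ge0$ are rational and the $z_j$ lie in a countable dense subset of $\X$. Every member of $\Phi$ is a pointwise limit of a sequence from this family. Let $\Phi_0$ increase to the family. The events that \eqref{eq:sub} holds on $\Phi_0$ decrease, so their intersection has probability at least $1-\delta$. On it, dominated convergence gives \eqref{eq:sub} on $\Phi$.
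\end{proof}

\subsection{Three Geometric Lemmas}

Fix $S$ and $Y\in\B^m$. Give $[m]$ the pseudometric $\sigma(i,j)=\min\{1,\|Y_i-Y_j\|\}$, with closed balls $B(i,r)$. Put
\[
W(r)=\frac1m\sum_ie^{-t\mu(B(i,r))},\qquad R^2=R_k(Y;1)^2=\int_0^1W(r)\,2r\,dr .
\]
The first lemma groups the indices into large cells at a cost barely above $R$.

\begin{lemma}\label{lem:heavy}
For $0<v\le1$ there is a map $q:[m]\to[m]$ whose nonempty fibers all have $\mu$-mass at least $v$, and such that
\[
\|\sigma(\cdot,q(\cdot))\|_S\le\big(1+4\sqrt{vt}\,e^{vt/2}\big)R .
\]
\end{lemma}
\begin{proof}
Let $u(i)=\min\{r\ge0:\mu(B(i,r))\ge v\}\le1$. For $r<u(i)$ we have $e^{-t\mu(B(i,r))}\ge e^{-tv}$. Hence $\|u\|_S^2\le e^{tv}R^2$.

For $Z\subseteq[m]$, let $\sigma(i,Z)$ be the distance from $i$ to $Z$, with $\sigma(i,\emptyset)=1$. We claim that for every $Z$ there is a map $q$ with fibers as required and
\begin{equation}\label{eq:claim}
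\|\sigma(\cdot,q(\cdot))\|_S\le\|\sigma(\cdot,Z)\|_S+4\Big(v\sum_{z\in Z}u(z)^2\Big)^{1/2}.
\end{equation}
If $Z$ is empty, take $q$ constant. Otherwise let $q_0(i)$ be a point of $Z$ nearest to $i$, and let $\nu$ be the image of $\mu$ under $q_0$. For $z\in Z$ put $s(z)=\min\{r\ge0:\nu(B(z,r))\ge v\}$. If $\sigma(i,z)\le r$, then $\sigma(i,q_0(i))\le r$ and so $\sigma(q_0(i),z)\le2r$. Thus $s(z)\le2u(z)$. Also, $s(z)=0$ whenever $\nu(\{z\})\ge v$.

Go through $Z$ in order of nondecreasing $s$. Keep $z$ unless a previously kept point lies in $B(z,2s(z))$. Let $\pi(z)$ be a kept point nearest to $z$, so that $\sigma(z,\pi(z))\le2s(z)$. Distinct kept points $c,c'$ satisfy $\sigma(c,c')>2\max\{s(c),s(c')\}$. Therefore $\pi$ sends all of $Z\cap B(c,s(c))$ to $c$. It follows that every nonempty fiber of $q=\pi\circ q_0$ has mass at least $v$. Moreover,
\[
\|\sigma(q_0(\cdot),q(\cdot))\|_S^2\le\sum_{z\in Z}\nu(\{z\})\,4s(z)^2\le16v\sum_{z\in Z}u(z)^2 .
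\]
The triangle inequality gives \eqref{eq:claim}.

Now choose $Z$ at random as in P1, so that $\E\|\sigma(\cdot,Z)\|_S^2=R^2$. Since $1-e^{-1/k}\le1/k$, we also have $\E\sum_{z\in Z}u(z)^2\le t\|u\|_S^2\le te^{tv}R^2$. So the right side of \eqref{eq:claim} has expectation at most $(1+4\sqrt{vt}\,e^{vt/2})R$, and some $Z$ achieves this bound.
\end{proof}

The second lemma gives, at each scale, a partition with little mass in small cells.

\begin{lemma}\label{lem:part}
For $r>0$ there is a partition $\A$ of $[m]$ into sets of $\sigma$-diameter at most $8r$ such that
\[
\sum_{A\in\A}\mu(A)e^{-2t\mu(A)}\le e\,W(r).
\]
\end{lemma}
\begin{proof}
Among the indices $i$ with $\mu(B(i,r))\ge1/t$, choose a maximal set of centers at pairwise distances greater than $4r$. Assign each index within $4r$ of a center to a nearest center. Make each remaining index a singleton. All diameters are at most $8r$.

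By maximality, a remaining index $i$ has $\mu(B(i,r))<1/t$. Its cell contributes at most $1/m\le e\cdot m^{-1}e^{-t\mu(B(i,r))}$.

The cell $A$ of a center $c$ contains $B(c,2r)$. Hence it contains $B(i,r)$ for every $i\in B(c,r)$. Using $xe^{-tx}\le1/t\le\mu(B(c,r))$, we obtain
\[
\mu(A)e^{-2t\mu(A)}\le\mu(B(c,r))\,e^{-t\mu(A)}\le\frac1m\sum_{i\in A}e^{-t\mu(B(i,r))}.
\]
Sum over the cells.
\end{proof}

\begin{lemma}\label{lem:var}
Let $U,U'$ be i.i.d.\ and finitely supported in $\B$, and let $c\in\B$. Then
\[
\E\min\{1,\|U-U'\|\}^2\le\gamma^2\,\E\min\{1,\|U-c\|\}^2 .
\]
\end{lemma}
\begin{proof}
For $\gamma=2$ this follows from the triangle inequality. In a Hilbert space, translate so that $c=0$. Let $\chi=\one\{\|U\|\le1\}$, define $\chi'$ likewise, and put $p=\E\chi$. Then
\[
\E\big[\|U-U'\|^2\chi\chi'\big]=2p\,\E[\|U\|^2\chi]-2\|\E[U\chi]\|^2\le2\,\E[\|U\|^2\chi].
\]
Add to this the bound $\Pr(\chi\chi'=0)\le2(1-p)$.
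\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}

We bound $\E_I\Psi(I)^2$ for every fixed $S$ and $Y$. The event in Lemma \ref{lem:sub} does not involve $Y$, so the resulting inequalities hold for all $Y$ simultaneously.

Put $h_i=\|X_i-Y_i\|$, so that $\|h\|_S=H$. Every $\varphi\in\Phi$ satisfies $\varphi_i-\varphi_j\le h_i+h_j+\sigma(i,j)$. For $s\in(0,1)$, let $\A_s$ be the partition of Lemma \ref{lem:part} with $r=s/16$. Its construction depends only on finitely many distance comparisons, so we may take it piecewise constant in $s$. Its cells have diameter at most $s/2$. Hence, for $A\in\A_s$ and $\varphi\in\Phi$,
\begin{equation}\label{eq:level}
A\cap\{\varphi-h>s\}\ne\emptyset\quad\Longrightarrow\quad A\subseteq\{\varphi+h>s/2\}.
\end{equation}
Lemma \ref{lem:part} also gives
\begin{equation}\label{eq:int}
\int_0^1\sum_{A\in\A_s}\mu(A)e^{-2t\mu(A)}\,2s\,ds\le e\int_0^1W(s/16)\,2s\,ds\le256e\,R^2 .
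\end{equation}

\begin{proof}[Proof of \eqref{eq:lip2}]
Take $\theta=1/2$ and $k=16$. Call a set $A$ \emph{deficient} if $\mu_I(A)<\mu(A)/4$. By Lemma \ref{lem:tail}, this has probability at most $e^{-|A|/8}=e^{-2t\mu(A)}$. Let $O_I(s)$ be the total $\mu$-mass of the deficient cells of $\A_s$, and let $F_I^2=\int_0^1O_I(s)\,2s\,ds$. By \eqref{eq:int}, $\E F_I^2\le256e\,R^2$. By \eqref{eq:level},
\[
\mu(\varphi-h>s)\le4\mu_I(\varphi+h>s/2)+O_I(s).
\]
Integrate against $2s\,ds$ over $(0,1)$. Since $\varphi-h\le1$, this gives $\|(\varphi-h)_+\|_S^2\le16\|\varphi+h\|_I^2+F_I^2$. Therefore
\[
\|\varphi\|_S\le4\|\varphi\|_I+H+4\|h\|_I+F_I .
\]
With $a=4$ we obtain $(\E\Psi^2)^{1/2}\le5H+16\sqrt e\,R$. Lemma \ref{lem:sub} now gives \eqref{eq:lip2}, because $4\sqrt2<6$, $5\sqrt2<8$ and $16\sqrt{2e}<38$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lip1}]
Put $\varepsilon=\eta/10\le1/10$ and $\theta=\varepsilon$. The hypothesis on $k$ reads $\varepsilon^5k\ge300\log(1/\varepsilon)$. If $t<1/2$, then $\gamma^2R^2\ge2e^{-t}>1$ and there is nothing to prove. So assume $t\ge1/2$.

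\medskip\noindent\emph{Step 1: Large cells.}
Apply Lemma \ref{lem:heavy} with $v=\varepsilon^2/(25t)\le1$. Since $4\sqrt{vt}\,e^{vt/2}\le\varepsilon$, the resulting map satisfies $\|\sigma(\cdot,q(\cdot))\|_S\le(1+\varepsilon)R$. It does not depend on $I$. The letter $V$ will range over its nonempty fibers.

Call $V$ \emph{bad} if $|I\cap V|<(1-\varepsilon)^2\varepsilon|V|$, and \emph{good} otherwise. Let $\Bad$ be the union of the bad fibers. Different fibers are bad independently. With $\beta=\varepsilon^3m$, Lemma \ref{lem:tail} and the choice of $k$ give
\begin{equation}\label{eq:bad}
\Pr(V\text{ is bad})\le e^{-\beta\mu(V)},\qquad e^{-\beta\mu(V)/2}\le e^{-\beta v/2}=e^{-\varepsilon^5k/50}\le\varepsilon^6 .
\end{equation}
In particular, $\Pr(i\in\Bad)\le\varepsilon^{12}$ for every $i$.

\medskip\noindent\emph{Step 2: The good fibers.}
For good $V$, $i\in V$ and $j\in I\cap V$, put $\omega(i,j)=1/(m|I\cap V|)$. Put $\omega=0$ on all other pairs. The first marginal of $\omega$ is $\mu$ restricted to the complement of $\Bad$. For $i,j\in V$ we have
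\[
\omega(i,j)\le\frac{\one\{j\in I\}}{(1-\varepsilon)^2\,\varepsilon m|V|}.
\]
Let $\zeta_{ij}=\min\{1,\|X_i-X_j\|\}$, so that $\varphi_i\le\varphi_j+\zeta_{ij}$. Minkowski's inequality in $L^2(\omega)$ gives
\begin{equation}\label{eq:good}
\|\varphi\one_{\Bad^c}\|_S\le\frac{\|\varphi\|_I+G_I}{1-\varepsilon},\qquad\text{where }\ G_I^2=\sum_V\sum_{i,j\in V}\frac{\one\{j\in I\}\,\zeta_{ij}^2}{\varepsilon m|V|}.
\end{equation}
Here the sum runs over all fibers. Let $b_i=\min\{1,\|X_i-Y_{q(i)}\|\}\le h_i+\sigma(i,q(i))$. Apply Lemma \ref{lem:var} to a uniformly chosen point of each fiber, with $c$ the common value of $Y_{q(i)}$ on that fiber. This yields
\begin{equation}\label{eq:G}
\E G_I^2=\sum_V\sum_{i,j\in V}\frac{\zeta_{ij}^2}{m|V|}\le\gamma^2\|b\|_S^2\le\gamma^2\big(H+(1+\varepsilon)R\big)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: The bad set is spread thinly.}
Call a nonempty set $A\subseteq[m]$ \emph{overloaded} if $\mu(A\cap\Bad)>\varepsilon^2\mu(A)$. We claim that, for each fixed $A$,
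\begin{equation}\label{eq:over}
\Pr(A\text{ is overloaded})\le\varepsilon^5e^{-2t\mu(A)}.
\end{equation}
Markov's inequality bounds this probability by $\varepsilon^{10}$. For a second bound, put $x_V=\beta\mu(A\cap V)/2\le\beta\mu(V)/2$. From \eqref{eq:bad} and $e^x-1\le xe^x$,
\[
\E\exp\big(x_V\one\{V\text{ is bad}\}\big)\le1+x_Ve^{x_V-\beta\mu(V)}\le\exp(\varepsilon^6x_V).
\]
Multiply over $V$ and apply the exponential Markov inequality. The probability is at most
\[
\exp\Big(-\frac{\beta\mu(A)}2(\varepsilon^2-\varepsilon^6)\Big)\le\exp\Big(-\frac{\varepsilon^5k}4\,t\mu(A)\Big)\le e^{-4t\mu(A)}.
\]
The geometric mean of the two bounds is \eqref{eq:over}.

\medskip\noindent\emph{Step 4: The bad fibers.}
Now let $O_I(s)$ be the total mass of the overloaded cells of $\A_s$, and let $F_I^2=\int_0^1O_I(s)\,2s\,ds$. Since $256e<1000\le\varepsilon^{-3}$, inequalities \eqref{eq:int} and \eqref{eq:over} give
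\begin{equation}\label{eq:F}
\E F_I^2\le256e\,\varepsilon^5R^2\le\varepsilon^2R^2 .
\end{equation}
In a cell that is not overloaded, at most a fraction $\varepsilon^2$ of the mass is bad. So \eqref{eq:level} gives
\[
\mu\big(\Bad\cap\{\varphi-h>s\}\big)\le\varepsilon^2\mu(\varphi+h>s/2)+O_I(s).
\]
Integrating against $2s\,ds$ yields $\|(\varphi-h)_+\one_\Bad\|_S^2\le4\varepsilon^2\|\varphi+h\|_S^2+F_I^2$. Hence
\begin{equation}\label{eq:badpart}
\|\varphi\one_\Bad\|_S\le\|h\one_\Bad\|_S+2\varepsilon\|\varphi\|_S+2\varepsilon H+F_I .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Add \eqref{eq:good} and \eqref{eq:badpart}, and move $2\varepsilon\|\varphi\|_S$ to the left. With $a=1/((1-\varepsilon)(1-2\varepsilon))$, we obtain
\[
\Psi(I)\le a\big(G_I+\|h\one_\Bad\|_S+2\varepsilon H+F_I\big).
\]
By Step 1, $\E\|h\one_\Bad\|_S^2\le\varepsilon^{12}H^2\le\varepsilon^2H^2$. Together with \eqref{eq:G} and \eqref{eq:F}, this gives
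\[
(\E\Psi^2)^{1/2}\le a\big(\gamma H+\gamma(1+\varepsilon)R+3\varepsilon H+\varepsilon R\big)\le a(1+3\varepsilon)\,\gamma\,(H+R).
\]
On the event of Lemma \ref{lem:sub}, therefore,
\[
\|\varphi\|_P\le\frac{1+3\varepsilon}{(1-\varepsilon)^{3/2}(1-2\varepsilon)}\big[\|\varphi\|_S+\gamma H+\gamma R+c_m\big].
\]
The prefactor is a power series in $\varepsilon$ with nonnegative coefficients, so it is convex on $[0,1/10]$. It equals $1$ at $0$ and is less than $2$ at $1/10$. Hence it is at most $1+10\varepsilon=1+\eta$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:ae} and Corollaries \ref{cor:dim} and \ref{cor:class}}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
Apply Theorem \ref{thm:lip} with $\varphi=\ell$ and $Y_i=g(T_i)$. Then $\|\varphi\|_P=\sqrt{\err}$ and $\|\varphi\|_S=H=\sqrt{\herr}$. By (A2) and P2, $R_k(Y;K)\le R_k(T;KL)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
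For $r\le2$, the usual volume argument covers the unit ball by at most $(1+4/r)^d\le(6/r)^d$ balls of radius $r/2$. For $r\ge2$ one set suffices. So P4 applies with $D=6$, and
\[
R_{16}(T;KL)^2\le108\,K^2L^2(16/m)^{2/d}+16/m .
\]
Substitute this in \eqref{eq:ae2} and square.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Assign orthonormal vectors $u_y$ to the labels. Identify $(x,y)$ with $(x,u_y/K)$ in the $\ell_2$-sum of $\B$ and their span. This sum is a Hilbert space if $\B$ is. Points with different labels are at distance at least $1/K$, so $\varphi=\min\{1,(1-M)_+\}$ is $K$-Lipschitz. It satisfies $\one\{M\le0\}\le\varphi^2\le\one\{M<1\}$. Take $Y_i=(g(T_i),u_{y_i}/K)$. Then $H^2=\herr$, and $R_k(Y;K)\le R^{\rm cl}_k(T;KL)$ as in P2. Apply \eqref{eq:lip1}.
\end{proof}

\section{Proofs of Theorem \ref{thm:opt} and Proposition \ref{prop:id}}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
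(a) Fix a unit vector $u$. Let $\mathcal T=\B$, let $g$ be the identity, and let
\[
f(x)=x+\min\{1,K\dist(x,S)\}\,u .
\]
The error $\ell(x)=\min\{1,K\dist(x,S)\}$ is $K$-Lipschitz and vanishes on $S$. Its expected square is $a_m(K)$.

\smallskip
(b) Divide the encoder of (a) by $L$, and let $g(z)=Lz$. The error is unchanged, and the training codes lie in the unit ball. Put $r_0=KLm^{-1/d}\le1$. Comparing volumes gives $P(\ell\le r)\le m(r/(KL))^d=(r/r_0)^d$ for $r<1$. Hence
\[
\err\ge\int_0^{r_0}\big(1-(r/r_0)^d\big)\,2r\,dr=\frac d{d+2}\,r_0^2 .
\]

\smallskip
(c) Let $u_0,u_1,\dots$ be the standard basis, and put $s=\alpha+\rho$. Let $\X$ consist of $x_0=(\alpha+Ks)u_0$ and $x_j=su_j$ for $1\le j\le m^2$. For large $m$, give $x_0$ mass $\sqrt{k/m}$, and share the rest equally among the other points. Let $\mathcal T=\B$, let $g$ be the identity, and define
\[
f(x_0)=0,\qquad f(x_j)=\begin{cases}\rho u_j&\text{if $x_j$ occurs in $S$},\\ x_j+(\alpha+\gamma Ks)u_j&\text{otherwise},\end{cases}\qquad j\ge1 .
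\]
The errors in these three cases are $\alpha+Ks$, $\alpha$ and $\alpha+\gamma Ks$. All are at most $1$. For distinct $i,j\ge1$ we have $\|x_i-x_j\|=\gamma s$, and the errors at $x_i$ and $x_j$ differ by at most $\gamma Ks$. Also $\|x_0-x_j\|\ge s$, and the errors at $x_0$ and $x_j$ differ by at most $Ks$. So $(f,g)$ is a $(K,1)$-auto-encoder.

Let $n_0$ be the number of copies of $x_0$ in $S$. Its mean is $\sqrt{km}\to\infty$, so $n_0/\sqrt{km}\to1$ in probability. Thus $n_0/m\to0$ and $n_0/k\to\infty$. The first limit gives $\herr\to\alpha^2$. Every training code is within $\rho$ of the $n_0$ codes equal to $0$, so $R_k(T;K)^2\le K^2\rho^2+e^{-n_0/k}$. Finally, the unsampled points $x_j$, $j\ge1$, have total mass tending to $1$. Hence $\sqrt{\err}\to\alpha+\gamma Ks=(1+\gamma K)\alpha+\gamma K\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
For the lower bound, take $\varphi(x)=\min\{1,m^{1/s}\dist(x,S)\}$, which vanishes on $S$. A union bound gives
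\[
\Delta_m(s)\ge\int\big(1-mP(B(x,m^{-1/s}))\big)_+\,dP(x).
\]
If $d(x)>s$, then $mP(B(x,m^{-1/s}))\to0$. By Fatou's lemma, $\liminf_m\Delta_m(s)\ge\Pr(d(X)>s)$.

For the upper bound, fix $0<s'<s''<s$. Put $r=m^{-1/s''}$ and $E_m=\{x:P(B(x,r))\ge r^{s'}\}$. Every $x$ with $d(x)<s'$ lies in $E_m$ for large $m$. So $\limsup_mP(E_m^c)\le\Pr(d(X)\ge s')$.

Points of $E_m$ at pairwise distances greater than $2r$ have disjoint $r$-balls, so there are at most $r^{-s'}$ of them. A maximal such set splits $E_m$ into $N\le m^{s'/s''}$ Borel sets $A$ of diameter at most $4r$. On each of these, $\varphi^2$ oscillates by at most $8rm^{1/s}$. With $P_m$ the empirical measure,
\[
\|\varphi\|_P^2-\|\varphi\|_S^2\le P(E_m^c)+8rm^{1/s}+\sum_A|P(A)-P_m(A)| .
\]
The second term tends to $0$. The third has expectation at most $\sum_A\sqrt{P(A)/m}\le\sqrt{N/m}\to0$. Letting $s'\uparrow s$ gives $\limsup_m\Delta_m(s)\le\Pr(d(X)\ge s)$.

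The two bounds agree when $\Pr(d(X)=s)=0$, which excludes only countably many $s$. Integrating over $s$ gives the last claim.
\end{proof}

\end{document}
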